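# How Much Does Foresight Help in Optimizing Complex Performance Metrics?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification scored by a nonlinear function of the confusion matrix, with no stochastic model of the inputs. Vanishing regret is known to be impossible in this setting. On the known hard sequence, however, even a clairvoyant who sees all inputs in advance cannot be near-optimal at every horizon. We ask whether this is the only obstacle. For continuous metrics with a unique optimum, it is: one deterministic online algorithm has vanishing regret on every sequence on which a clairvoyant does. For smooth and curved metrics, including the G-mean, H-mean and Q-mean, a clairvoyant regret of $\varepsilon$ at all horizons implies an online regret of $O(\sqrt\varepsilon+\frac{\ln n}{n})$. The square root is optimal, while the gradient-based algorithm OMMA can have regret $\Omega(\varepsilon^{1/3})$. For the F-measure, foresight is worth a constant.

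## 1 Introduction

Classifiers are often scored by a nonlinear function of their confusion matrix, such as the F-measure or a mean of the class-wise recalls. Such a score couples the decisions made on different instances. This is especially troublesome online, where each decision is final and later instances can change which earlier decisions were right.

Kotłowski et al. (2024) introduced a general algorithm for this problem, called OMMA. Given the conditional label probabilities, it has regret $O(\frac{\ln n}{n})$ for smooth concave metrics and i.i.d. inputs. They also proved that no algorithm has vanishing regret on all input sequences, and suggested that stochastic inputs are crucial.

Their hard sequence deserves a second look. The metric is the minimum of the true-positive and true-negative entries. The probability of a positive label is $2/3$ in the first half of the sequence and $1/3$ in the second. At the midpoint, it is optimal to have predicted positive on one third of the first half. At the end, it is optimal to have predicted positive on all of it. Thus even a clairvoyant cannot be near-optimal at both times.

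In this paper, we ask what happens when there is no such conflict. *If some sequence of predictions is near-optimal at every horizon, can an online algorithm be near-optimal too?* An algorithm that performs well whenever it is stopped produces such a sequence, so this is the weakest assumption under which an anytime guarantee is possible.

Our results are as follows:

- We give a deterministic, parameter-free algorithm for binary, multi-class and multi-label problems. For continuous metrics with a unique optimum, its regret vanishes whenever that of any prediction sequence does (Theorem 4.2).
- For smooth metrics, concave or not, we bound its regret on every individual sequence. Under a curvature condition, a clairvoyant regret of $\varepsilon$ gives an online regret of $O(\sqrt\varepsilon+\frac{\ln n}{n})$ (Theorem 4.5).
- The order $\sqrt\varepsilon$ is optimal for the binary G-, H- and Q-means (Theorem 5.1), and OMMA does not attain it (Theorem 5.2).
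- For the F-measure, a clairvoyant can have vanishing regret where an online algorithm cannot (Theorem 5.3).

**Related work.** The online guarantees of Busa-Fekete et al. (2015) and Kotłowski et al. (2024, 2026) assume i.i.d. data. Other inputs have been studied in online allocation. Agrawal and Devanur (2015) allow random order, and Balseiro et al. (2023) allow corrupted, ergodic and periodic inputs. Yang et al. (2024) analyze the rule to which OMMA reduces for the G-mean. They obtain convergence for nearly stationary inputs and multiplicative guarantees for restricted adversarial ones. Yang et al. (2026) handle non-stationary arrivals given a sample from each future distribution. Closest to our setting, Jenatton et al. (2016) bound regret on individual sequences in terms of how unevenly the optimal solution's contributions are spread over time. Our condition requires neither approximate stationarity nor advance information.

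The goal of succeeding whenever success is possible comes from Hanneke (2021). Informed and uninformed algorithms that must be good on every prefix have been compared in fair division by He et al. (2019).

Our problem is also related to online inverse linear optimization, where a learner imitates an expert with an unknown linear objective (Gollapudi et al., 2021). Horizon-free regret $O(d)$ and $O(\sqrt d)$ is now known there (Cai et al., 2026; Sakaue, 2026). Those learners observe each action of the expert. Our expert is the clairvoyant, whose actions are never observed. Only their running total can be inferred, with an error that may far exceed the size of one action.

The analysis uses the distance potential of Blackwell (1956) and the multiplicative stability of exponential perturbations (Kalai and Vempala, 2005). Weighing the learner's errors against a larger multiple of a demonstrator's errors also appears in Joshi et al. (2025).

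## 2 Problem Setup

We use the protocol of Kotłowski et al. (2024, Appendix C). At trial $t$, the algorithm receives a vector $\eta_t\in[0,1]^m$ of conditional label probabilities and chooses a prediction $\hat y_t$ from a fixed finite set. The sequence $\eta_1,\eta_2,\dots$ is arbitrary. Let $C(\eta,\hat y)=\mathbb E_{y\sim\eta}[C(y,\hat y)]$ be the expected confusion matrix of one instance. After $t$ trials, the metric $\psi$ is applied to the average of these matrices.

We write $\psi(C)=\phi(p,TC)$, where $p$ is the vector of label frequencies and $T$ is a linear map into $\mathbb R^d$. We scale $T$ so that every set
$$A(\eta)=\{TC(\eta,\hat y):\hat y\text{ allowed}\}$$
has Euclidean diameter at most $1$. Any metric can be written this way, with $T$ a multiple of the identity.

Our main examples are multi-class metrics for which $c=TC$ is the diagonal of $C$, so that $d=m$. In terms of the recalls $r_j=c_j/p_j$, the G-mean, H-mean and Q-mean are
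$$G=\Big(\prod_j r_j\Big)^{1/m},\qquad H=\frac{m}{\sum_j 1/r_j},\qquad Q=1-\sqrt{\frac1m\sum_j(1-r_j)^2}.$$
We set them to zero if some $p_j=0$.

**Regret.** Let $A_t=A(\eta_t)$. A *plan* is a sequence of fractional predictions $u_t\in\operatorname{conv}A_t$, with totals $U_t=u_1+\dots+u_t$. It may depend on the entire input sequence. The attainable totals form the convex set
$$K_t=\operatorname{conv}A_1+\dots+\operatorname{conv}A_t.$$
Put $p_t=\frac1t\sum_{\tau\le t}\eta_\tau$ and $\phi_t(S)=\phi(p_t,S/t)$. Let $S_t^\star$ maximize $\phi_t$ on $K_t$. We assume that a maximizer exists and break ties by any fixed rule. The regret of a plan at horizon $t$ is
$$R_t(U)=\phi_t(S_t^\star)-\phi_t(U_t).$$
The algorithm's choices, totals and regret are denoted by $s_t\in A_t$, $S_t$ and $R_t$.

We call $\eta_1,\dots,\eta_n$ **$(\varepsilon,t_0)$-tractable** if a single plan has $R_t(U)\le\varepsilon$ for all $t_0\le t\le n$. Here $t_0\ge1$.

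**Remark 2.1 (Realized labels).** Fix the inputs. For any online algorithm, the realized and expected confusion matrices differ by an average of bounded martingale differences, whose expected norm is $O(n^{-1/2})$. The same holds for a randomly rounded plan. For Lipschitz $\psi$, our regret therefore agrees in expectation, up to $O(n^{-1/2})$, with the regret on realized labels used by Kotłowski et al. (2024, Appendix C). For the three means, the difference tends to zero by uniform continuity, provided that the label frequencies stay away from zero.

## 3 The algorithm

The optima $S_1^\star,S_2^\star,\dots$ can be computed online, but in general they are not the totals of any plan. We measure this inconsistency by
$$D_t=\max\Big\{1,\ \min_{\text{plans }U}\ \max_{\tau\le t}\|U_\tau-S_\tau^\star\|\Big\}.$$
This quantity is known at trial $t$. It is nondecreasing, and $D_t\le t$ because $K_\tau$ has diameter at most $\tau$.

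For $y\notin K_t$, let $g_t(y)$ be the unit vector pointing from the nearest point of $K_t$ to $y$. For $y\in K_t$, let $g_t(y)=0$. Let $\xi\in\mathbb R^d$ have density proportional to $e^{-\|\xi\|}$, so that $\mathbb E\xi=0$ and $\mathbb E\|\xi\|=d$.

> **Algorithm 1: Follow the Reflected Optimum (FRO)**
>
> **Initialization:** $S_0=S_0^\star=0$.
>
> **For** $t=1,2,\dots$
> 1. Receive $\eta_t$ and compute $S_t^\star$ and $D_t$.
> 2. Set $v_t=S_{t-1}^\star-S_{t-1}$ and $\bar g_t=\mathbb E_\xi\big[g_t(S_t^\star+v_t+50D_t\,\xi)\big]$.
> 3. Predict $\hat y_t\in\arg\max_{\hat y}\ (\bar g_t+v_t/t)\cdot TC(\eta_t,\hat y)$.
> 4. Set $s_t=TC(\eta_t,\hat y_t)$ and $S_t=S_{t-1}+s_t$.

Like OMMA, FRO is a cost-sensitive classifier whose costs change over time. It uses the metric only through the optima $S_t^\star$.

**Motivation.** The term $v_t/t$ pulls the algorithm toward the current optimum. For a curved metric, the resulting distance bound is of order $\varepsilon^{1/4}n$. Such a displacement is harmless if it is tangent to the optimal level set, since it then costs only its square. The difficulty is that the final tangent directions are not yet known.

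The term $\bar g_t$ resolves this by keeping $2S_t^\star-S_t$, the reflection of $S_t$ through $S_t^\star$, close to $K_t$. Indeed, if $S_t^\star$ maximizes a linear objective $g$ on $K_t$, then
$$g\cdot(S_t^\star-S_t)=g\cdot(2S_t^\star-S_t)-\max_{S\in K_t}g\cdot S\le\|g\|\operatorname{dist}(2S_t^\star-S_t,K_t).\tag{1}$$
One distance thus controls the first-order loss in all relevant directions. The perturbation $\xi$ masks the difference between the optimum and the unobserved clairvoyant.

**Example: binary classification.** Let $\eta_t$ denote the probability of the positive label, and let $c=(c_0,c_1)$ be the true-negative and true-positive entries. *Accepting* an instance (predicting 1) contributes $(0,\eta_t)$, and *rejecting* it contributes $(1-\eta_t,0)$. With $(w_0,w_1)=\bar g_t+v_t/t$, FRO accepts when $w_1\eta_t>w_0(1-\eta_t)$.

## 4 Theoretical analysis

Our first bound makes no assumption on the sequence or on the shape of the metric. Define
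$$\Lambda_n=dD_n+\sum_{t=1}^n\frac{D_t}{t}.$$

**Theorem 4.1.** *For every input sequence and every $n$, FRO satisfies*
$$\operatorname{dist}(2S_n^\star-S_n,K_n)\le66\Lambda_n,\qquad\|S_n^\star-S_n\|\le18\sqrt{n\Lambda_n}.$$

The proofs for this section are given in Appendix A. The second inequality already answers the qualitative question. Let $P_t$ be the empirical distribution of $\eta_1,\dots,\eta_t$. For a distribution $P$ of $\eta$, let $p(P)$ be its mean, and let $K(P)$ be the compact convex set of values of $\mathbb E[TC(\eta,\hat y)]$ attained by randomized classifiers.

**Theorem 4.2.** *Consider an infinite input sequence. Suppose that, for every weak limit point $P$ of $(P_t)$, the function $\phi$ is continuous at each point of $\{p(P)\}\times K(P)$ and has a unique maximizer on this set. If some plan has $R_t(U)\to0$, then FRO has $R_t\to0$. The same conclusion holds if $P_t$ converges weakly.*

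The hypothesis on $\phi$ holds for the three means whenever $\liminf_t p_{t,j}>0$ for every class $j$ (see Appendix A.4). It also holds for the metric $\min\{c_0,c_1\}$ of the original impossibility result, if the $\eta_t$ stay away from $0$ and $1$. In that case every maximizer has $c_0=c_1$, since otherwise mixing with a constant classifier would improve it.

To obtain rates, we use two conditions at a given horizon $t$. Write $c^\star=S_t^\star/t$.

**Assumption 4.3 (Smoothness at the optimum).** There is a vector $g$ with $\|g\|\le L$ such that, for all $c\in K_t/t$,
$$\phi(p_t,c)\ge\phi(p_t,c^\star)+g\cdot(c-c^\star)-\tfrac M2\|c-c^\star\|^2.$$

**Assumption 4.4 (Curvature).** For some $\mu>0$ and all $c\in K_t/t$,
$$\phi(p_t,c)\le\phi(p_t,c^\star)-\mu\|c-c^\star\|^2.$$

**Theorem 4.5.** *If Assumption 4.3 holds at horizon $n$, then FRO has*
$$R_n\le(66L+162M)\frac{\Lambda_n}{n}.$$
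*If, in addition, the sequence is $(\varepsilon,t_0)$-tractable and Assumption 4.4 holds with the same $\mu$ at horizons $t_0,\dots,n$, then*
$$R_n\le(66L+162M)\left((d+1)\sqrt{\frac\varepsilon\mu}+\frac{t_0(d+1+\ln n)}{n}\right).$$

The algorithm does not need to know $n$, $\varepsilon$, $t_0$, $L$, $M$ or $\mu$.

**Proposition 4.6.** *Suppose that $p_{t,j}\ge\gamma>0$ for all $j$. For the Q-mean, suppose also that $\phi_t(S_t^\star)\le1-\gamma$. Then the three means satisfy both assumptions at horizon $t$, with $\mu=1/(2m^3)$ and with $L,M$ depending only on $m$ and $\gamma$.*

**Remark 4.7 (Non-stationary inputs).** Tractable sequences need not have limiting frequencies. For the binary G-mean, take $\eta_t\in\{0.1,0.9\}$ and let the running fraction of each value oscillate within $[1/4,3/4]$ from time $t_0$ on. Accepting exactly the instances with $\eta_t=0.9$ is optimal at every such horizon, by (5) below. Thus $\varepsilon=0$.

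**Remark 4.8 (Computation).** Computing $D_t$ or $g_t(y)$ is a convex program. So is computing $S_t^\star$ when $\phi(p,\cdot)$ is concave, as it is for the three means. If $\bar g_t$ is computed with error of norm $e_t$, the proof of Theorem 4.1 goes through with $\Lambda_n+\sum_te_t$ in place of $\Lambda_n$. Averaging $t^2$ samples gives $\mathbb Ee_t\le1/t$.

## 5 Lower bounds

This section concerns binary classification. Algorithms may randomize and may observe past labels. The proofs are given in Appendix B.

The first bound applies when the metric's decision threshold moves with the class balance. Let
$$\theta(p,c)=\frac{\partial_0\phi}{\partial_0\phi+\partial_1\phi},\qquad x(\pi)=\Big(\tfrac14+\tfrac\pi2,\ \big(\tfrac34(1-\pi),\tfrac34\pi\big)\Big),$$
where $\partial_j$ is the derivative in $c_j$. The state $x(\pi)$ results from accepting a fraction $\pi$ of instances, all with $\eta=3/4$, and rejecting the rest, all with $\eta=1/4$.

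**Theorem 5.1.** *Let $\phi$ be concave in $c$ and twice continuously differentiable near $x(1/2)$, with $\partial_0\phi,\partial_1\phi>0$ there. Suppose that, at $\pi=1/2$, the function $\theta(x(\pi))$ has a value in $(1/4,3/4)$ and a nonzero derivative. Then there are $\kappa,\varepsilon_0,t_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge1/(\kappa\sqrt\varepsilon)$, every online algorithm has*
$$\mathbb ER_n\ge\kappa\sqrt\varepsilon$$
*on some $(\varepsilon,t_0)$-tractable sequence with values in $[1/4,3/4]$. The G-, H- and Q-means satisfy the hypotheses.*

On these sequences Proposition 4.6 applies with $\gamma=1/6$. The dependence on $\varepsilon$ in Theorem 4.5 is therefore optimal up to a constant factor.

The next result shows that following the gradient does not suffice. For the G-mean, OMMA accepts when $\eta_t/(\mathrm{TP}+\lambda)>(1-\eta_t)/(\mathrm{TN}+\lambda)$. Here $\mathrm{TP}$ and $\mathrm{TN}$ are its current counts and $\lambda\in(0,1]$ is its regularizer. The counts may be computed from labels or from probabilities.

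**Theorem 5.2.** *Let $\varepsilon=J^{-3}$ for an integer $J\ge2$. For the G-mean, there are arbitrarily long $(\varepsilon,2)$-tractable sequences, with both label frequencies at least $1/4$ at all horizons $t\ge2$, on which OMMA has $R_n\ge\varepsilon^{1/3}/144$.*

Finally, uniqueness cannot be dropped from Theorem 4.2.

**Theorem 5.3.** *For the $F_1$-measure and every online algorithm, there is an infinite sequence with values in $\{1/3,2/3\}$ on which some plan has $R_t(U)\to0$, but $\mathbb E[\limsup_tR_t]\ge1/169$.*

## 6 Discussion

For continuous metrics with a unique optimum, the only obstacle to vanishing regret is a conflict between horizons. Uncertainty about future inputs affects the rate: for smooth and curved metrics, it turns $\varepsilon$ into $\sqrt\varepsilon$.

FRO stores the past and solves convex programs, whereas OMMA keeps a single confusion matrix. We do not know whether the optimal rate is attainable with such a small state. Our analysis also does not recover OMMA's faster rate on general i.i.d. inputs, and we have not determined the optimal dependence on $d$.

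## A Regret bounds

### A.1 Proof of Theorem 4.1

The plan attaining $D_t$ may change with $t$. We first replace these plans by a single one.

**Lemma A.1.** *For every $n$, some plan satisfies $\|U_t-S_t^\star\|\le8D_t$ for all $t\le n$.*

*Proof.* Partition $\{1,\dots,n\}$ into the intervals $I_k=\{t\le n:2^k\le D_t<2^{k+1}\}$, $k\ge0$. For each nonempty $I_k$, choose a plan that stays within $2^{k+1}$ of the optima up to time $\max I_k$. Let $U$ copy its increments on $I_k$. Between time $\min I_k-1$ and any time in $I_k$, the vector $U_t-S_t^\star$ changes by at most $2^{k+2}$. Hence, for $t\in I_k$, its norm is at most $\sum_{j\le k}2^{j+2}<8D_t$. ∎

Fix this plan and define
$$z_t=u_t-s_t,\qquad X_t=U_t-S_t,\qquad Y_t=U_t+X_t=2U_t-S_t.$$
We have $\|z_t\|\le1$ and $X_t-v_t=z_t+U_{t-1}-S_{t-1}^\star$. Consequently,
$$\|X_t-v_t\|\le9D_t,\qquad\|Y_t-(S_t^\star+v_t)\|\le17D_t.\tag{2}$$

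Let $\sigma_t(g)=\max_{a\in A_t}g\cdot a$, and let $\ell_t(g,a)=\sigma_t(g)-g\cdot a$. This is nonnegative for $a\in\operatorname{conv}A_t$. The support function of $K_t$ is $\sum_{\tau\le t}\sigma_\tau$, so
$$\operatorname{dist}(y,K_t)=\max_{\|g\|\le1}\Big\{g\cdot y-\sum_{\tau\le t}\sigma_\tau(g)\Big\},\tag{3}$$
with the maximum attained at $g_t(y)$. Put $b_t=50D_t$, $b_0=0$, $K_0=\{0\}$, and
$$\Phi_t=\mathbb E\operatorname{dist}(Y_t+b_t\xi,K_t).$$
All expectations in this proof are over $\xi$, and $\Phi_0=0$.

**One step of the potential.** Let $g=g_t(Y_t+b_t\xi)$. Use (3) with this $g$, as an equality at time $t$ and a lower bound at time $t-1$. This gives
$$\operatorname{dist}(Y_t+b_t\xi,K_t)-\operatorname{dist}(Y_{t-1}+b_{t-1}\xi,K_{t-1})\le(b_t-b_{t-1})\|\xi\|+g\cdot(2u_t-s_t)-\sigma_t(g).$$
The last two terms equal $\ell_t(g,s_t)-2\ell_t(g,u_t)$. Therefore
$$\Phi_t-\Phi_{t-1}\le d(b_t-b_{t-1})+\mathbb E\ell_t(g,s_t)-2\,\mathbb E\ell_t(g,u_t).$$

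**Change of measure.** Let $\hat g=g_t(S_t^\star+v_t+b_t\xi)$, so that $\mathbb E\hat g=\bar g_t$. By (2) and the triangle inequality, the densities of $Y_t+b_t\xi$ and $S_t^\star+v_t+b_t\xi$ are everywhere within a factor $\alpha=e^{17/50}$ of each other. Since $\ell_t\ge0$ and $\alpha^2<2$,
$$\mathbb E\ell_t(g,s_t)\le\alpha\,\mathbb E\ell_t(\hat g,s_t),\qquad2\,\mathbb E\ell_t(g,u_t)\ge\frac2\alpha\,\mathbb E\ell_t(\hat g,u_t)\ge\alpha\,\mathbb E\ell_t(\hat g,u_t).$$
As $\ell_t(\hat g,s_t)-\ell_t(\hat g,u_t)=\hat g\cdot z_t$, we obtain
$$\Phi_t-\Phi_{t-1}\le d(b_t-b_{t-1})+\alpha\,\bar g_t\cdot z_t.\tag{4}$$

**The prediction rule.** The choice of $s_t$ ensures that $(\bar g_t+v_t/t)\cdot z_t\le0$. Also, $z_t=X_t-X_{t-1}$ implies $2X_t\cdot z_t\ge\|X_t\|^2-\|X_{t-1}\|^2$. Together with (2), these facts give
$$\bar g_t\cdot z_t\le\frac{9D_t-X_t\cdot z_t}{t}\le\frac{9D_t}{t}-\frac{\|X_t\|^2-\|X_{t-1}\|^2}{2t}.$$
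Because $X_0=0$ and $1/t$ decreases, the last fractions sum to at least $\|X_n\|^2/(2n)$. Jensen's inequality gives $\Phi_n\ge\operatorname{dist}(Y_n,K_n)$. Summing (4) thus yields
$$\operatorname{dist}(Y_n,K_n)+\frac{\|X_n\|^2}{2n}\le50dD_n+9\alpha\sum_{t=1}^n\frac{D_t}t\le50\Lambda_n.$$

Finally, $\|U_n-S_n^\star\|\le8D_n$ and $D_n\le\min\{n,\Lambda_n\}$. Hence
$$\operatorname{dist}(2S_n^\star-S_n,K_n)\le50\Lambda_n+16D_n\le66\Lambda_n,$$
$$\|S_n^\star-S_n\|\le10\sqrt{n\Lambda_n}+8D_n\le18\sqrt{n\Lambda_n}.\qquad∎$$

### A.2 Proof of Theorem 4.2

We claim that a plan $V$ has $R_t(V)\to0$ if and only if $\|V_t-S_t^\star\|=o(t)$.

By compactness, every subsequence has a further subsequence along which $P_t\to P$ weakly, $V_t/t\to v$ and $S_t^\star/t\to c$. The support function of $K(P)$ is $g\mapsto\int\max_{a\in A(\eta)}g\cdot a\,dP(\eta)$, and the integrand is continuous in $\eta$. Thus $K_t/t=K(P_t)$ converges to $K(P)$ in Hausdorff distance along this subsequence.

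It follows that $v,c\in K(P)$. Every point of $K(P)$ is a limit of points of $K_t/t$, so continuity shows that $c$ is the maximizer on $K(P)$. Moreover, $R_t(V)\to\phi(p(P),c)-\phi(p(P),v)$. By uniqueness, this limit is zero exactly when $v=c$. This proves the claim.

If some plan has vanishing regret, the claim gives $D_t=o(t)$ and hence $\Lambda_n=o(n)$. Theorem 4.1 then gives $\|S_n-S_n^\star\|=o(n)$, and the claim gives $R_n\to0$.

If instead $P_t\to P$, then $S_t^\star/t\to c$ by the same argument. Approximate a randomized classifier attaining $c$, in $L^1(P)$, by one that is continuous in $\eta$. Applying the latter at every trial gives a plan for which $U_t/t$ converges to a point arbitrarily close to $c$. Again $D_t=o(t)$, and we conclude as before. ∎

### A.3 Proof of Theorem 4.5

Apply Assumption 4.3 at $c^\star+\delta(c-c^\star)$ and let $\delta\downarrow0$. Optimality of $c^\star$ gives $g\cdot(c-c^\star)\le0$ for all $c\in K_n/n$. So (1) applies, and Theorem 4.1 gives
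$$R_n\le\frac{g\cdot(S_n^\star-S_n)}n+\frac{M\|S_n^\star-S_n\|^2}{2n^2}\le(66L+162M)\frac{\Lambda_n}n.$$

Now let $U$ witness tractability. For $\tau\ge t_0$, Assumption 4.4 gives $\|U_\tau-S_\tau^\star\|\le\tau\sqrt{\varepsilon/\mu}$. For $\tau<t_0$, this distance is at most $t_0$. Therefore $D_t\le t_0+t\sqrt{\varepsilon/\mu}$, and
$$\Lambda_n\le(d+1)n\sqrt{\varepsilon/\mu}+t_0(d+1+\ln n).\qquad∎$$

### A.4 Proof of Proposition 4.6

The attainable recall vectors form a convex subset of $[0,1]^m$. Uniform guessing shows that each optimal value is at least $1/m$. Let $r^\star$ be optimal and put $\delta=\|r-r^\star\|^2/m\le1$.

As functions of $r$, the quantities $-\ln G$, $1/H$ and $(1-Q)^2$ are strongly convex with parameters $1/m$, $2/m$ and $2/m$. At $r$, they therefore exceed their minima by at least $\delta/2$, $\delta$ and $\delta$, respectively. It follows that
$$G^\star-G\ge G^\star(1-e^{-\delta/2})\ge\frac\delta{4m},\qquad H^\star-H\ge\frac{\delta (H^\star)^2}{1+\delta H^\star}\ge\frac\delta{2m^2},\qquad Q^\star-Q\ge\frac\delta2.$$
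Since $m\ge2$ and $\|c-c^\star\|^2\le m\delta$, Assumption 4.4 holds with $\mu=1/(2m^3)$. This argument needs only positive label frequencies, and it also proves uniqueness of the maximizer on $K(P)$.

For the G- and H-means, $H\le G$ implies $\prod_jr_j^\star\ge m^{-m}$, so every $r_j^\star\ge m^{-m}$. For the Q-mean, $\|\mathbf 1-r^\star\|\ge\gamma\sqrt m$. In each case $\phi(p_t,\cdot)$ has bounded first and second derivatives on a ball of radius $\rho$ around $c^\star$, with $\rho$ and the bounds depending only on $m$ and $\gamma$.

Take $g$ to be the gradient at $c^\star$. Taylor's theorem gives Assumption 4.3 inside the ball. At attainable points outside it, the inequality holds once $M\ge2/\rho^2$, because $0\le\phi\le1$ and $g\cdot(c-c^\star)\le0$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 5.1

Let plans $U$ and $V$ accept instance $\tau$ with probabilities $q_\tau$ and $q'_\tau$. Evaluate $\theta$ and $W=\partial_0\phi+\partial_1\phi$ at the state $(p_t,U_t/t)$. Concavity gives
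$$\phi_t(V_t)-\phi_t(U_t)\le\frac Wt\sum_{\tau\le t}(\eta_\tau-\theta)(q'_\tau-q_\tau).\tag{5}$$

Put $\theta_0=\theta(x(1/2))$. Choose a neighborhood of $x(1/2)$ on which $\theta$ is Lipschitz with values in $(1/4,3/4)$, $W$ is bounded and at least some $W_0>0$, and $\theta(x(\pi))$ is strictly monotone. All constants below depend only on $\phi$.

**The sequences.** For small constants $\beta,\rho>0$, let $k=\lfloor\beta n\rfloor$ and $b=\lfloor\rho n\sqrt\varepsilon\rfloor$. We will take $\kappa\le\rho$, so that $b\ge1$. The first $n-b-k$ instances alternate between $1/4$ and $3/4$. They are followed by a *block* of $b$ instances with $\eta=\theta_0$. The last $k$ instances are either all $1/4$ or all $3/4$.

Let $\pi_t$ be the fraction of non-block instances up to time $t$ that equal $3/4$. Call a plan *natural* if it accepts every $3/4$ and rejects every $1/4$. Its state is $x(\pi_t)$ before the block and $x(\pi_t)+O(b/n)$ from then on. For $\beta,\varepsilon_0$ small and $t_0$ large, these states lie in the chosen neighborhood for all $t\ge t_0$.

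By monotonicity, one of the two endings has $\theta(x(\pi_t))\le\theta_0+O(1/n)$ from the start of the block on, and $\theta(x(\pi_n))\le\theta_0-2\Delta$ for a constant $\Delta>0$. The other ending satisfies the symmetric inequalities on the other side of $\theta_0$.

**Tractability.** For the first ending, let $U$ be the natural plan that accepts the block. In (5), non-block instances contribute nonpositive terms. Once the block has started, the threshold of $U$ is at most $\theta_0+O(b/n)$, so each block instance contributes at most $O(b/n^2)$. Hence $R_t(U)=O(b^2/n^2)\le\varepsilon$ for all $t\ge t_0$, if $\rho$ is small. For the second ending, use the natural plan that rejects the block.

**Online regret.** Let $N$ be the number of block instances accepted by the algorithm. It has the same distribution under both endings. For $\varepsilon_0$ small, the final thresholds of the two plans are at most $\theta_0-\Delta$ and at least $\theta_0+\Delta$. Applying (5) with $V=S$ gives, respectively,
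$$R_n\ge W_0\Delta\,\frac{b-N}n\qquad\text{and}\qquad R_n\ge W_0\Delta\,\frac Nn.$$
For one of the endings, $\mathbb ER_n\ge W_0\Delta b/(2n)\ge W_0\Delta\rho\sqrt\varepsilon/4$.

**The three means.** Each is concave in $c$, is smooth with positive partial derivatives near $x(1/2)$, and has $\theta_0=1/2$. With $p=\frac14+\frac\pi2$, the odds $\theta/(1-\theta)$ at $x(\pi)$ for $G$, $H$ and $Q$ are
$$\frac\pi{1-\pi},\qquad\frac{1-p}p\Big(\frac\pi{1-\pi}\Big)^2,\qquad\frac\pi{1-\pi}\Big(\frac p{1-p}\Big)^2.$$
Their logarithmic derivatives at $\pi=1/2$ are $4$, $6$ and $8$. ∎

### B.2 Proof of Theorem 5.2

The instances will arrive just below a falling threshold. Take any integer $b\ge1$, and set $B=Jb$, $q=2B$ and $k=Jq$. The first $2k$ instances alternate between $\eta=1$ and $\eta=0$. They are followed by stages $j=1,\dots,J$. Stage $j$ has $b$ *special* instances with odds
$$\frac\eta{1-\eta}=o_j:=\frac k{k+jq},\qquad\text{that is,}\qquad\eta=\frac1{2+j/J},$$
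and then $q$ instances with $\eta=0$. The length is $n=3k+B\le13k/4$. Both label frequencies are at least $1/4$ for $t\ge2$.

**OMMA rejects every special instance.** It accepts when $\eta=1$ and rejects when $\eta=0$. By induction, at a special instance of stage $j$ it has $\mathrm{TP}=k$ and $\mathrm{TN}\le k+(j-1)q+B$, whichever way the counts are computed. Since $B+1\le q$, we get $(\mathrm{TP}+\lambda)/(\mathrm{TN}+\lambda)>o_j$, so it rejects.

**Tractability.** Let $U$ accept exactly the instances with $\eta>0$. For $2\le t\le2k$, its G-mean is $1$. During stage $j$, its totals satisfy $\mathrm{TP}\ge k$ and
$$\omega:=\frac{\mathrm{TP}}{\mathrm{TN}}\le\frac{k+B}{k+(j-1)q}.$$
For $i\le j-2$, we have $\omega\le o_i$, because $(k+B)(k+iq)\le k(k+(i+1)q)$. For $i\in\{j-1,j\}$, we have $\omega-o_i\le(B+q)/k=3/(2J)$.

Now linearize the concave function $\ln\phi_t=\frac12\ln\mathrm{TP}+\frac12\ln\mathrm{TN}+\text{const}$ at $U_t$. Changing a decision on a non-special instance cannot increase the linearization. Rejecting a special instance of stage $i$ increases it by $(1-\eta)(\omega-o_i)/(2\,\mathrm{TP})$. At most $2b$ of these terms are positive. Since $\phi_t\le1$,
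$$R_t(U)\le\ln\frac{\phi_t(S_t^\star)}{\phi_t(U_t)}\le\frac{3b}{2Jk}=\frac3{4J^3}\le\varepsilon.$$

**The final gap.** With sums over the special instances, the product of the two expected totals is $2k(k+\sum\eta)$ for $U$ and $k(2k+\sum(1-\eta))$ for OMMA. The difference is
$$k\sum(3\eta-1)=kb\sum_{j=1}^J\frac{1-j/J}{2+j/J}\ge\frac{kb(J-1)}6\ge\frac{k^2}{24J}.$$
The squared G-mean is this product divided by $n^2p_n(1-p_n)\le3k^2$. The squared values thus differ by at least $1/(72J)$. Both values lie in $[0,1]$, so $R_n\ge1/(144J)$. ∎

### B.3 Proof of Theorem 5.3

Suppose a prefix has $N_+$ instances with $\eta=2/3$ and $N_-$ with $\eta=1/3$. Accepting an instance of the first kind never decreases $F_1$. If all of them are accepted, together with $a$ of the second kind, then
$$F_1=\frac23+\frac23\cdot\frac{N_+-N_-}{5N_++N_-+3a}.\tag{6}$$
Thus $a=0$ is optimal when $N_+\ge N_-$, and $a=N_-$ is optimal when $N_+\le N_-$.

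We build a random sequence in stages. A stage with parameter $k$ begins with $2k$ instances alternating between $2/3$ and $1/3$. It continues with $k$ copies of one of these values, chosen by a fair coin, and ends with $k$ copies of the other. The parameters grow so quickly that all earlier stages have total length $o(k)$.

Let the plan accept every $2/3$. Within a stage, it accepts the instances with $\eta=1/3$ exactly when that stage's coin selects $1/3$. During the alternation, $|N_+-N_-|\le1$, so (6) gives regret at most $1/t$. During the rest of the stage, the plan agrees with an optimum except on $o(k)$ earlier instances. Hence $R_t(U)\to0$ for every outcome of the coins.

Suppose the algorithm accepts $N$ of the $k$ instances with $\eta=1/3$ during the alternation. This number is independent of the stage's coin. Consider the time three quarters of the way through the stage. By (6), up to $o(1)$, the regrets for the two outcomes of the coin are at least
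$$\frac{2k}3\Big(\frac1{11k}-\frac1{11k+3N}\Big)\ge\frac{2N}{169k},\qquad\frac{2k}3\Big(\frac1{10k+3N}-\frac1{13k}\Big)\ge\frac{2(k-N)}{169k}.$$
The expected regret at this time is therefore at least $1/169-o(1)$. Since regret is bounded by $1$, the reverse Fatou lemma gives $\mathbb E[\limsup_tR_t]\ge1/169$. Some fixed outcome of the coins then satisfies the same bound. ∎
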